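\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{\bf Minimax Rates for Ultimate Records\\ When the Fastest Athletes Run Again}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Einmahl and He (2025) estimate the ultimate 100-meter records from a bounded number of times per athlete and find that heterogeneity lowers the variance by a constant factor. We ask how much more can be gained if the same total number $n$ of times, proportional to the number of athletes, may be divided over the athletes sequentially. We assume that the average speed distribution has extreme value index $\gamma\in(-1/2,0)$ and satisfies a second-order condition, and that the tail heterogeneity function obeys a uniform version of $1-\lambda(u)\le Lu^\beta$. We prove a lower bound for all sequential designs, under any cap on the number of times per athlete. A two-round design, tuned to the model parameters, attains it up to a constant (up to $\sqrt{\log n}$ if $\beta=1+2\gamma$). When the error due to having finitely many athletes is polynomially smaller than under random sampling of athletes, lifting the cap improves the rate by a power of $n$. For $\gamma=-0.2$, linear $\lambda$ and second-order exponents equal to one, the optimal rate changes from $n^{-0.4}$ to $n^{-0.6}(\log n)^{0.8}$.
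\end{abstract}

\noindent{\it Keywords:} Endpoint estimation; heterogeneous data; minimax lower bound; sequential design.

\section{Introduction}

How accurately can we know the fastest possible 100-meter time? Einmahl and Magnus (2008) approached this question with one personal best per athlete. Einmahl and He (2025), henceforth EH, obtain much tighter confidence bounds from up to five times per athlete. The repeated times enlarge the sample, and they make it possible to estimate a function $\lambda$ that measures tail heterogeneity. Taking $\lambda$ into account removes about 35\% of the asymptotic variance. The rate of convergence remains that for i.i.d.\ data.

The theory in EH requires the number of times per athlete to stay bounded. Yet if athletes differ, a fifth time of an ordinary sprinter says less about the ultimate record than a sixth time of a champion. We therefore keep the total sample size fixed and let the statistician decide, in view of the times seen so far, whose time to collect next.

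We find the minimax rate for this problem under quantitative versions of the assumptions in EH, apart from a logarithmic gap at one parameter value. The rate depends on how fast $\lambda(u)$ approaches 1 as $u\downarrow0$. It is attained in two rounds: all athletes run heats, and their ranks determine how often they run in a final. The lower bound shows that further rounds cannot improve the rate. Bounded designs cannot beat the i.i.d.\ rate, whereas unbounded ones beat it by a power of the sample size, provided the abilities of the athletes are spread more regularly than in a random sample. A linear $\lambda$, roughly the shape that EH report for men and women, turns out to be a critical case.

The closest work is the limit theory for heterogeneous extremes in Einmahl and He (2023), He and Einmahl (2024) and Daouia, Hachem and Stupfler (2026). Einmahl and He (2026) allow groups of unbounded size when estimating central quantiles. In these papers the composition of the sample is given. For i.i.d.\ data, rates for endpoints and tail parameters go back to Hall (1982) and Hall and Welsh (1984), and we follow the latter in using two nearby tails for the lower bound. Our design borrows optimal allocation and double sampling from Neyman (1934, 1938). Sequential allocation is also known to improve rates in nested simulation (Broadie, Du and Moallemi, 2011). In extreme bandit problems (Carpentier and Valko, 2014; David and Shimkin, 2015) the aim is to observe a large value, and a tail condition is imposed on each distribution. Here the endpoint is reached by extrapolation, and only the average distribution needs to have a regular tail.

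Section 2 describes the model. Section 3 gives the lower bound and the design that attains it. Section 4 makes the rates explicit, and Section 5 concludes. All proofs are in the Appendix.

\section{The Athletes and Their Runs}

There are $p$ athletes. As in EH we convert times into speeds. The speeds of the $\ell$-th athlete are i.i.d.\ copies of a variable $X_\ell$ with continuous distribution function $F_\ell$, and different athletes are independent. We call $(F_1,\dots,F_p)$ a population. Put
\[
T=1-\frac1p\sum_{\ell=1}^pF_\ell,\qquad x^*=\sup\{x:T(x)>0\},\qquad G_\ell(s)=P\{T(X_\ell)\le s\}.
\]
The ultimate record $x^*$ is the largest of the individual endpoints, and $\sum_\ell G_\ell(s)=ps$ for $0\le s\le1$. With equally many runs per athlete, the tail heterogeneity function of EH is
\begin{equation}\label{lambda}
\lambda(u)=\lim\frac1{ps}\sum_{\ell=1}^pG_\ell(s)G_\ell(s/u),\qquad s\to0,\ ps\to\infty .
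\end{equation}

Fix $g=-\gamma\in(0,1/2)$, $\rho>0$, $\eta\in[1/2,1]$, $\beta>0$, $L>0$, $B\ge1$ and an integer $h\ge1$. Let $\mathcal P$ be the class of populations with $x^*<\infty$ that satisfy the following two conditions.
\begin{itemize}
\item[(T)] For some $\sigma\in[1/B,B]$ and all $0\le s\le1$,
\[
\left|T(x^*-\sigma s^g)-s\right|\le B\left\{s^{1+\rho}+p^{-1}(1\vee ps)^{1-\eta}\right\}.
\]
\item[(H)] For all $0<s\le s'\le1$,
\[
\sum_{\ell=1}^pG_\ell(s)\{1-G_\ell(s')\}^h\le L\,ps\,(s/s')^\beta+B .
\]
\end{itemize}

Condition (T) quantifies conditions (a) and (b) of EH. Its first term is the usual second-order remainder. Its second term allows for the finite number of athletes: when each runs once, an expected count of $k$ exceedances may be off by $Bk^{1-\eta}$. The value $\eta=1$ means accuracy up to a bounded number of athletes, as for stochastically ordered athletes with abilities on a regular grid of quantiles. The value $\eta=1/2$ gives the order of the fluctuations for randomly drawn athletes. An error of that order would also be as large as the standard error in EH.

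Condition (H) is easiest to read for $h=1$. It then says that the expression in \eqref{lambda} is at least $1-Lu^\beta-B/(ps)$. So it is a version of $1-\lambda(u)\le Lu^\beta$ that is uniform in the level. This uniformity is not assumed in EH. For $h>1$ the condition is weaker, which we use in Section 4.3.

A design selects at most $n$ runs, one at a time, and at most $M$ of them from any one athlete. Each choice may depend on all earlier results and on independent randomization. We assume
\[
(h+2)p\le n\le\bar mp,\qquad M\ge h+1,
\]
with $\bar m$ fixed. The cap $M$ may depend on $p$, and $M=n$ means no cap. In EH, $n/p$ is about 4.5 and $M=5$. Limits are taken as $p\to\infty$. The letter $C$ and the symbol $\asymp$ involve positive constants that depend only on the fixed parameters.

\section{Optimal Rates in a General Framework}

\subsection{A Lower Bound for All Designs}

For a tail fraction $0<t\le1$ define
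\[
I(t)=1+\int_t^1u^{(\beta-3)/2}\,du,\qquad
e(t)=\max\left\{t^\rho,\ \frac1{(pt)^{\eta}},\ \frac1{\sqrt{Mpt}},\ \frac{I(t)}{\sqrt p}\right\},
\]
and let
\begin{equation}\label{rate}
r=\min_{0<t\le1}t^g\,e(t).
\end{equation}
Here $t^g$ is the order of the distance from the threshold to the endpoint, and $e(t)$ is a relative error. Its first two entries are the biases permitted by (T). The third is the sampling error that would remain if everybody ran $M$ times.

The fourth entry is the cost of the limited budget. Informally, put $k=pt$. The athletes with rank of order $2^jk$ contribute at most about $k2^{-j\beta}$ exceedances. Neyman allocation over these groups gives a relative standard error of about $n^{-1/2}\sum_j2^{j(1-\beta)/2}$, where $1\le 2^j\le1/t$. This is of order $I(t)/\sqrt p$.

\begin{thm}\label{lower}
Let $\beta\ne1-2g$ and $0<\zeta<1$. There is $c>0$ such that, for all large $p$, the class $\mathcal P$ contains two populations $P_0$ and $P_1$ with the following properties.
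\begin{enumerate}
\item[(i)] The ultimate record of $P_1$ exceeds that of $P_0$ by $cr$.
\item[(ii)] For every design, the laws of the data under $P_0$ and $P_1$ are within total variation distance $\zeta$.
\item[(iii)] For both populations and every intermediate sequence, the limit \eqref{lambda} equals $1-L_0u^\beta$ on $(0,1]$, with the same $L_0\in(0,L]$.
\end{enumerate}
If $\beta=1-2g$, the same holds with $r/\sqrt{\log p}$ in place of $r$.
\end{thm}

For $\beta\neq 1-2g$ it follows that, whatever the design, every estimator has an error of at least $cr/2$ with probability at least $(1-\zeta)/2$ under one of the two populations. Likewise, if $\bar x$ is a 95\% upper confidence bound for $x^*$ throughout $\mathcal P$, then
\begin{equation}\label{cb}
P_0(\bar x\ge x^*+cr)\ge0.95-\zeta .
\end{equation}
Such bounds on the speed correspond to the lower confidence bounds on the time in EH. These conclusions hold even for a statistician who is told both populations, athlete by athlete, and only has to decide between them.

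\subsection{Attaining the Bound with Heats and a Final}

Let $t$ be a minimizer in \eqref{rate}, and put $k=pt$ and $a=(1+\beta)/2$. In the first round each athlete runs $h$ heats. Let $R_\ell$ be the rank of the $\ell$-th athlete according to the best of these heats, the fastest athlete having rank 1. In the final, the athlete with rank $j$ runs
\[
m_j=\min\left\{M-h,\ \left\lceil\theta\,(1\vee j/k)^{-a}\right\rceil\right\}
\quad\text{times, where}\quad \theta=\frac{p}{\sum_{i=1}^p(1\vee i/k)^{-a}} .
\]
At most $(h+2)p\le n$ runs are used. Denote the speeds in the final by $X_{\ell i}$, and give all athletes the same weight:
\[
\widehat T(x)=\frac1p\sum_{\ell=1}^p\frac1{m_{R_\ell}}\sum_{i=1}^{m_{R_\ell}}\mathbf 1[X_{\ell i}>x],
\qquad q_i=\inf\{x:\widehat T(x)\le2^it\},\quad i=0,1,2.
\]
We insert these weighted quantiles in the Pickands-type endpoint estimator of Dekkers and de Haan (1989):
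\begin{equation}\label{est}
\widehat x=q_0+\frac{(q_0-q_1)^2}{2q_1-q_0-q_2},
\end{equation}
with $\widehat x=q_0$ if the denominator vanishes. The parameters $g$, $\rho$ and $\eta$ enter only through the choice of $t$.

\begin{thm}\label{upper}
For every $\beta>0$ and $0<\zeta<1$ there is $C_\zeta<\infty$ such that, for all large $p$,
\[
\sup_{P\in\mathcal P}P\left(|\widehat x-x^*|>C_\zeta\,r\right)\le\zeta .
\]
\end{thm}

Hence $r$ is the minimax rate whenever $\beta\ne1-2g$. In that case \eqref{cb} shows that the confidence bound $\widehat x+C_{0.05}\,r$ has a margin of the smallest possible order.

\section{Consequences for Ultimate Records}

\subsection{Bounded Designs are the Bottleneck}

Write $\kappa=(g+\rho)/(1+2\rho)$. The familiar balance of bias and variance for i.i.d.\ data gives the rate $n^{-\kappa}$.

\begin{cor}\label{cap}
Let $\beta\ne1-2g$.
\begin{enumerate}
\item[(i)] If $M$ is bounded, or if $\eta=1/2$, then $r\asymp n^{-\kappa}$.
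\item[(ii)] If $\eta>1/2$, there is $\mu>0$ such that $r\asymp(Mn)^{-\kappa}$ for $M\le p^\mu$. In particular, $r=o(n^{-\kappa})$ if and only if $M\to\infty$.
\item[(iii)] If the numbers of runs are fixed in advance, no estimator has a rate faster than $n^{-\kappa}$ uniformly over $\mathcal P$, whatever $M$ is.
\end{enumerate}
\end{cor}

So with data like those of EH, a different estimator can gain at most a constant factor over the i.i.d.\ rate. By part (ii), a sample of the same size, collected in two rounds, yields the rate of an i.i.d.\ sample that is $M$ times as large.

\subsection{Linear Heterogeneity is Critical}

The gain from raising the cap eventually stops.

\begin{cor}\label{nocap}
Let $M=n$, $\beta\ne1-2g$ and $b=\beta\wedge1$. Then $r\asymp n^{-\eta(g+\rho)/(\eta+\rho)}\vee r_1$, where
\[
r_1=\begin{cases}
n^{-(g+\rho)/(1-\beta+2\rho)},&\beta<1-2g,\\[3pt]
n^{-\{\eta b+g(2\eta-1)\}/(b+2\eta-1)},&\beta>1-2g,\ \beta\ne1,\\[3pt]
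n^{-g}\left(n^{-1/2}\log n\right)^{1-g/\eta},&\beta=1.
\end{cases}
\]
\end{cor}

There are two transitions. At $\beta=1-2g$ the sampling error $t^gI(t)/\sqrt p$ changes direction: for larger $\beta$, moving the threshold toward the endpoint reduces it. For i.i.d.\ data this happens only when $\gamma<-1/2$. At $\beta=1$ a logarithm appears, and for $\beta>1$ the rate no longer depends on $\beta$.

EH estimate $\gamma$ as $-0.20$ for men and $-0.17$ for women, and find $\widehat\lambda$ to be close to linear. This suggests $\beta=1$, although it does not establish (H). Without a cap, the number of runs in the final is then, up to rounding, inversely proportional to the rank beyond rank $k$. Table 1 illustrates the resulting rates.

\begin{table}[ht]
\centering
\caption{Minimax rates for $\beta=\eta=1$, with rounded exponents.}
\medskip
\begin{tabular}{cllll}\hline
&\multicolumn{2}{c}{$\gamma=-0.20$}&\multicolumn{2}{c}{$\gamma=-0.17$}\\
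$\rho$&Bounded $M$&No cap&Bounded $M$&No cap\\\hline
$1/2$&$n^{-0.350}$&$n^{-0.467}$&$n^{-0.335}$&$n^{-0.447}$\\
$1$&$n^{-0.400}$&$n^{-0.600}(\log n)^{0.80}$&$n^{-0.390}$&$n^{-0.585}(\log n)^{0.83}$\\
$2$&$n^{-0.440}$&$n^{-0.600}(\log n)^{0.80}$&$n^{-0.434}$&$n^{-0.585}(\log n)^{0.83}$\\\hline
\end{tabular}
\end{table}

\subsection{Flukes are Harder than Off Days}

An athlete with one fast and one slow time may be an ordinary runner who had a fluke, or a champion who had an off day. The population $P_0$ of Theorem \ref{lower} is built from flukes. The next example shows that $\lambda$ cannot tell the two explanations apart.

\begin{prop}\label{off}
There is a population with the same functions $T$ and $\lambda$ as $P_0$ that satisfies (H), for every $h\ge1$, with $L=2$ and with $h\beta$ in place of $\beta$.
\end{prop}

For instance, take $g=0.2$, $\rho=\eta=1$, $\beta=0.4$, $n=5p$ and no cap. No design achieves a rate faster than $n^{-6/13}$ at both $P_0$ and $P_1$. The population in Proposition \ref{off} belongs to a class on which three heats and a final achieve $n^{-3/5}$. Extra heats expose champions who had an off day, but they cannot predict a fluke. Our rate is thus a worst case over populations with a given bound on $1-\lambda$.

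\section{Summary and Conclusion}

Under (T) and (H), and for $\beta\ne1+2\gamma$, the rate \eqref{rate} is the best with which an ultimate record can be estimated from a number of runs proportional to the number of athletes. For $\eta>1/2$, heterogeneity improves the rate as soon as the athletes who did well in a first round may contribute an unbounded number of times. Two rounds suffice.

The results concern rates and do not revise the numerical bounds in EH. They use the assumption of EH that the runs of an athlete are i.i.d., which is more demanding when $M$ is large. We have not treated a data-driven choice of the tuning parameters, and at $\beta=1+2\gamma$ our two bounds differ by a factor $\sqrt{\log n}$.

\appendix
\section{Appendix}

We first locate the minimizer in \eqref{rate}. Since $I(t)\le3t^{-1/2}$, the choice $t=p^{-1/(1+2\rho)}$ gives
\begin{equation}\label{crude}
r\le3p^{-\kappa}=o(p^{-g}),
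\end{equation}
where we use $g<1/2$. Define $t_1$ and $t_3$ by
\[
t_1^g(pt_1)^{-\eta}=r=t_3^{g+\rho}.
\]
The function $y^g(py)^{-\eta}$ decreases and $y^{g+\rho}$ increases. Hence every minimizer $t$ lies in $[t_1,t_3]$. By \eqref{crude}, uniformly in $M$,
\begin{equation}\label{range}
pt_1\to\infty,\qquad t_3\to0,\qquad e(t)\le rt_1^{-g}=(pt_1)^{-\eta}\to0 .
\end{equation}
Let $t_2$ be the point of $[t_1,t_3]$ nearest to the solution of $y^g(Mpy)^{-1/2}=r$. Then
\begin{align}
t_2^g(Mpt_2)^{-1/2}&\ge r&&\text{if }t_1<t_2,\label{one}\\
y^gI(y)p^{-1/2}&\ge r\quad\text{on }[t_2,t_3]&&\text{if }t_2<t_3.\label{two}
\end{align}
To see \eqref{two}, note that on $(t_2,t_3)$ the other three entries of $y^ge(y)$ are below $r$, while $y^ge(y)\ge r$. From now on $p$ is large.

\subsection{The Lower Bound}

Fix $0<\eps\le\min(1/2,\beta)$ with $2\cdot3^\beta\eps/\beta\le L$. For $0<v\le1$ define a distribution function on $[0,1]$ by
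\[
K_0(y\mid v)=\eps(y/v)^{1+\beta}\quad(y<v),\qquad K_0(y\mid v)=1\quad(y\ge v).
\]
Small values of $y$ will represent fast runs. For each run of the $\ell$-th athlete, draw $v$ uniformly from the cell $V_\ell=((\ell-1)/p,\ell/p]$, and then draw $Y$ from $K_0(\cdot\mid v)$. The distribution function $K_{0\ell}(y)=p\int_{V_\ell}K_0(y\mid v)\,dv$ of $Y$ is continuous. Its average over the athletes is
\[
H(y)=y+\frac\eps\beta\,y(1-y^\beta),\qquad\text{with}\quad y\le H(y)\le2y,\quad\tfrac12\le H'(y)\le2 .
\]
The population $P_0$ has speeds $\phi_0(Y)=1-H(Y)^g$. Thus $T(x)=(1-x)^{1/g}$ on $[0,1]$, and (T) holds with $x^*=\sigma=1$.

Let $0<c\le1$ and $\delta=cr$. If $\beta=1-2g$, take $\delta=cr/\sqrt{\log p}$ instead. Constants $C$ below do not depend on $c$. Moving the endpoint by $\delta$ would raise the tail probability at $\phi_0(y)$ by
\[
D_0(y)=\{H(y)^g+\delta\}^{1/g}-H(y).
\]
This function is nondecreasing. Because $\delta\le p^{-g}$,
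\begin{equation}\label{D0}
0\le D_0(y)+yD_0'(y)\le C\delta y^{1-g},\qquad 1/p\le y\le1 .
\end{equation}
Condition (T) forces us to supply this extra probability only between $t_1$ and $t_3$. Up to $t_2$ we assign it mainly to athletes whose ability is near the level concerned, where the cap hides it. Beyond $t_2$ we spread it so that a single run of any athlete carries information $O(1/p)$.

To do so, put $a_1=1+\beta$, $a_2=\max\{\beta,(1+\beta)/2\}$, and
\[
J_i(y)=\int_y^1v^{-a_i}(1-y/v)\,dv,\qquad i=1,2.
\]

\begin{lem}\label{pert}
There are continuous, nondecreasing, piecewise smooth functions $S_1$ and $S_2$ on $[0,1]$, vanishing on $[0,t_1]$, such that
\[
A_i(y)=y^{-a_i}\{S_i(y)+yS_i'(y)\}\qquad\text{and}\qquad D=S_1J_1+S_2J_2
\]
satisfy
\begin{gather}
\sup A_1\to0,\qquad\int_0^1A_1^2\,dy\le\frac{Cc^2}{Mp},\label{A1}\\
\sup A_2^2+\int_0^1A_2^2\,\frac{dy}y\le\frac{Cc^2}p,\label{A2}\\
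\sup_y\frac{D(y)}y\to0,\qquad 0\le D_0(y)-D(y)\le Cc\left\{y^{1+\rho}+p^{-1}(1\vee py)^{1-\eta}\right\}.\label{D}
\end{gather}
\end{lem}

\begin{proof}
The functions $J_i$ decrease. For $y\le1/4$ we have $J_i(y)\asymp\int_y^1v^{-a_i}dv$, as is seen by restricting the integral to $v\ge2y$. Hence, on $(0,1/4]$,
\begin{equation}\label{J}
y|J_i'(y)|\le CJ_i(y),\qquad y^{a_1-1}J_1(y)\asymp1,\qquad y^{a_2-1}J_2(y)\asymp I(y).
\end{equation}
Define successively
\[
N_1(y)=\{D_0(y)-D_0(t_1)\}_+,\qquad S_1(y)=\frac{N_1(y\wedge t_2)}{J_1(y\wedge t_2)},
\]
\[
N_2=N_1-S_1J_1,\qquad S_2(y)=\frac{N_2(y\wedge t_3)}{J_2(y\wedge t_3)} .
\]
The function $S_1J_1$ equals $N_1$ up to $t_2$ and is nonincreasing afterwards. So each $N_i$ is nondecreasing and vanishes on $[0,t_i]$. The same holds for $S_i$, which is moreover constant on $[t_{i+1},1]$. If $t_i=t_{i+1}$, then $S_i\equiv0$ and the claims on $A_i$ are trivial.

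Otherwise, \eqref{D0} and \eqref{J} give $N_i+yN_i'\le C\delta y^{1-g}$ on $(t_i,t_{i+1})$, and therefore
\[
A_1(y)\le\frac{C\delta}{y^g}\quad\text{on }(t_1,t_2),\qquad
A_2(y)\le\frac{C\delta}{y^gI(y)}\quad\text{on }(t_2,t_3).
\]
For $y>t_{i+1}$, the value $A_i(y)$ is at most $(t_{i+1}/y)^{a_i}$ times the corresponding bound at $t_{i+1}$.

It follows that $\sup A_1\le C\delta t_1^{-g}$ and $\int A_1^2\,dy\le C\delta^2t_2^{1-2g}$. Now \eqref{A1} follows from \eqref{range} and \eqref{one}. Similarly, \eqref{two} bounds the supremum in \eqref{A2} and the part of the integral beyond $t_3$.

For the rest of that integral, put $b=\beta\wedge1$. On $(0,1/4]$ the function $y^gI(y)$ is comparable to $y^{g-(1-b)/2}$, with an extra factor $\log(1/y)$ if $\beta=1$. The exponent is nonzero when $\beta\ne1-2g$, and then
\[
\int_{t_2}^{t_3}\frac{1}{\{y^gI(y)\}^2}\frac{dy}y\le C\max_{y\in\{t_2,t_3\}}\frac1{\{y^gI(y)\}^2}\le\frac C{pr^2}.
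\]
When $\beta=1-2g$, \eqref{two} bounds this integral by $(\log p)/(pr^2)$, and the smaller $\delta$ compensates for the logarithm. This proves \eqref{A2}.

Finally, $D=N_1$ on $[0,t_3]$ and $D$ is nonincreasing afterwards. So $0\le D\le N_1\le D_0$ and $D(y)/y\le C\delta t_1^{-g}\to0$. For $y\le t_3$ put $w=(y\wedge t_1)\vee p^{-1}$. Since $w\le t_1$, we have $r\le w^g(pw)^{-\eta}$, whence
\[
D_0(y)-D(y)=D_0(y\wedge t_1)\le C\delta w^{1-g}\le Cc\,p^{-1}(1\vee py)^{1-\eta}.
\]
For $y>t_3$ we have $r\le y^{g+\rho}$, whence $D_0(y)\le Cc\,y^{1+\rho}$. This proves \eqref{D}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The second population.} Define
\[
K_1(y\mid v)=K_0(y\mid v)+\sum_{i=1}^2S_i(y)\,v^{-a_i}(1-y/v)_+ .
\]
Write $z=y/v$. On $(0,v)$ the density of $K_0(\cdot\mid v)$ is $\eps(1+\beta)z^{1+\beta}/y$. The derivative $f_i$ of the $i$-th added term satisfies
\begin{equation}\label{fi}
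|f_i|\le A_i(y)z^{a_i}/y,\qquad f_i\ge-A_i(y)z^{1+a_i}/y\ge-A_i(y)z^{1+\beta}/y,
\end{equation}
because $S_i'\ge0$ and $a_i\ge\beta$. The added terms are continuous and vanish at $0$ and $v$, and $\sup A_i\to0$. Hence $K_1(\cdot\mid v)$ is a distribution function on $[0,v]$, with the same atom $1-\eps$ at $v$ as $K_0(\cdot\mid v)$.

Generate $Y$ from $K_1$ as before, and denote the athletes' distribution functions by $K_{1\ell}$. Their average $H_1=H+D$ is continuous and strictly increasing, and $y\le H_1(y)\le3y$. The population $P_1$ has speeds $\phi_1(Y)$, where
\[
\phi_1(y)=\phi_0(y)+\delta(1-p^3y)_+ .
\]
Its ultimate record is $1+\delta$, which gives (i).

\emph{Condition (T) for $P_1$.} Let $x=\phi_1(y)$ and $s=(1+\delta-x)^{1/g}$. Every $s\in[0,1]$ arises in this way, and $T(x)=H(y)+D(y)$. For $y\ge p^{-3}$ we have $s=H(y)+D_0(y)$. For smaller $y$ we have $D(y)=0$ and $H(y)\le s\le H(y)+D_0(y)$. In both cases $s\ge y$ and $0\le s-T(x)\le D_0(y)-D(y)$. By \eqref{D}, condition (T) holds with $\sigma=1$ if $c$ is small.

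\emph{Condition (H) for both populations.} It suffices to take $h=1$. Put $H_0=H$, fix $j\in\{0,1\}$, and write $s=H_j(y)$ and $s'=H_j(y')$. The sum in (H) is
\begin{equation}\label{sum}
\sum_{\ell=1}^pK_{j\ell}(y)\{1-K_{j\ell}(y')\}.
\end{equation}
Cells to the left of $y'$ contribute zero. A cell with $y'$ in its interior contributes at most $1/4$. The other cells contribute at most $p\int_{y'}^1K_j(y\mid v)\,dv$ in total. For $v>y$, \eqref{A1}, \eqref{A2} and the inequality $2xx'\le\eps x^2+x'^2/\eps$ give
\[
K_j(y\mid v)\le(\eps+\sup A_1)z^{1+\beta}+(\sup A_2)z^{(1+\beta)/2}\le2\eps z^{1+\beta}+Cc^2/p .
\]
So \eqref{sum} is at most $1/4+Cc^2+(2\eps/\beta)\,py\,(y/y')^\beta$. Since $y\le s$ and $y/y'\le3s/s'$, condition (H) holds for small $c$.

\emph{Proof of (ii).} We use the chain rule for sequential sampling (Lattimore and Szepesv\'ari, 2020, Lemma 15.1). It states that, under a common design, the Kullback--Leibler divergence between two laws of the data is $\sum_\ell\nu_\ell\KL_\ell$. Here $\KL_\ell$ is the divergence for one run of athlete $\ell$, and $\nu_\ell$ is the expected number of that athlete's runs under the first law.

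First compare $P_0$ with the population in which $Y$ comes from $K_1$ but the speed is $\phi_0(Y)$. By \eqref{fi} and $2a_2\ge1+\beta$, the $\chi^2$-divergence of $K_1(\cdot\mid v)$ from $K_0(\cdot\mid v)$ is at most
\[
C\int_0^v\left\{A_1(y)^2(y/v)^{1+\beta}+A_2(y)^2\right\}\frac{dy}y .
\]
The Kullback--Leibler divergence is jointly convex and bounded by the $\chi^2$-divergence. Averaging over $V_\ell$ and using \eqref{A1} and \eqref{A2}, we obtain
\begin{equation}\label{KL}
\KL_\ell\le d_\ell+\frac{Cc^2}p,\qquad
\sum_{\ell=1}^pd_\ell= Cp\int_0^1\frac{A_1(y)^2}{y}\int_y^1\left(\frac yv\right)^{1+\beta}dv\,dy\le\frac{Cc^2}M,
\end{equation}
with $d_\ell\ge0$. Since $\nu_\ell\le M$ and $\sum_\ell\nu_\ell\le\bar mp$, the total divergence is at most $Cc^2$ for every design. By Pinsker's inequality, the total variation distance is at most $Cc$.

Replacing $\phi_0$ by $\phi_1$ affects a run only if $Y<p^{-3}$. For any athlete this has probability at most $pH_1(p^{-3})\le3p^{-2}$. So the distance between the laws of the data under $P_0$ and $P_1$ is at most $Cc+3n/p^2$. This is below $\zeta$ for small $c$ and large $p$.

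\emph{Proof of (iii).} Let $s\to0$, $ps\to\infty$ and $s'=s/u$. By \eqref{D}, for both populations $s/y\to1+\eps/\beta$ and $y/y'\to u$. Since $K_{1\ell}\ge K_{0\ell}$, replacing $K_{1\ell}$ by $K_{0\ell}$ changes \eqref{sum} by at most $pD(y)+pD(y')=o(ps)$. The function $v\mapsto K_0(y\mid v)$ is monotone, so its oscillations over the cells add up to at most 1. Hence, up to $o(ps)$, the sum \eqref{sum} equals
\[
p\int_{y'}^1\eps\left(\frac yv\right)^{1+\beta}\left\{1-\eps\left(\frac{y'}v\right)^{1+\beta}\right\}dv
\sim py\,u^\beta\eps\left(\frac1\beta-\frac\eps{1+2\beta}\right).
\]
Dividing by $ps$ gives $1-\lambda(u)=L_0u^\beta$, with
\begin{equation}\label{L0}
L_0=\frac\eps{\beta+\eps}\left(1-\frac{\eps\beta}{1+2\beta}\right)\in(0,L].
\end{equation}
\end{proof}

\subsection{The Upper Bound}

\begin{lem}\label{var}
For every population in $\mathcal P$ and every $x$ with $T(x)\le8t$,
\[
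E\,\widehat T(x)=T(x),\qquad\operatorname{var}\widehat T(x)\le Ct^2e(t)^2 .
\]
\end{lem}

\begin{proof}
Put $s=8t$. Given the heats, $\widehat T(x)$ is a sum of independent terms with mean $T(x)$. Also $1-F_\ell(x)\le G_\ell(s)$. Therefore
\begin{equation}\label{v1}
\operatorname{var}\widehat T(x)\le\frac1{p^2}\sum_{\ell=1}^pG_\ell(s)\,E\frac1{m_{R_\ell}},
\qquad\frac1{m_j}\le\frac1{M-h}+\min\left\{1,\frac{(1\vee j/k)^a}\theta\right\}.
\end{equation}
Comparing the sum in the definition of $\theta$ with an integral gives $1/\theta\le tI(t)$.

Let $U_\ell$ be the value of $T$ at the best heat of athlete $\ell$, so that $P(U_\ell>v)=\{1-G_\ell(v)\}^h$. Given this athlete's heats, $R_\ell-1$ is a sum of independent indicators with mean at most $hpU_\ell$. Its factorial moments are bounded by the powers of this mean. Using an integer moment of order at least $a$ and Jensen's inequality, we get $E(R_\ell^a\mid U_\ell)\le C(1+pU_\ell)^a$. As $k\ge1$, it follows that
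\[
E\frac1{m_{R_\ell}}\le\frac1{M-h}+E\psi(U_\ell),\qquad\psi(v)=\min\left\{1,\ CtI(t)(1\vee v/s)^a\right\}.
\]
The function $\psi$ is nondecreasing, constant on $[0,s]$ and bounded by 1. By (H),
\begin{align*}
\sum_\ell G_\ell(s)E\psi(U_\ell)
&=ps\,\psi(s)+\int_s^1\sum_\ell G_\ell(s)\{1-G_\ell(v)\}^h\,d\psi(v)\\
&\le Cpt^2I(t)\left\{1+\int_s^1(s/v)^{\beta-a}\,\frac{dv}v\right\}+B\\
&\le Cpt^2I(t)^2+B .
\end{align*}
Since $M-h\ge M/(h+1)$, \eqref{v1} yields
\[
\operatorname{var}\widehat T(x)\le Ct^2\left\{\frac1{Mpt}+\frac{I(t)^2}p+\frac1{(pt)^2}\right\}\le Ct^2e(t)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $e=e(t)$, which tends to zero by \eqref{range}, and fix a large $\xi$. For $s\in\{t,2t,4t\}$ put $s_\pm=s\pm\xi te$ and $x_\pm=x^*-\sigma s_\pm^g$. For large $p$ we have $s_\pm\in[t/2,5t]$. Condition (T) then gives $|T(x_\pm)-s_\pm|\le C_1te$, where $C_1$ does not depend on $\xi$. In particular, $T(x_\pm)\le8t$.

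By Lemma \ref{var} and Chebyshev's inequality, $\widehat T(x_-)<s<\widehat T(x_+)$ for all three values of $s$, except with probability at most $C/(\xi-C_1)^2$. Choose $\xi>C_1$ so that this is at most $\zeta$. Outside the exceptional event each $q_i$ lies between the corresponding $x_+$ and $x_-$, and hence
\[
\left|\frac{q_i-x^*}{\sigma t^g}+2^{ig}\right|\le C\xi e,\qquad i=0,1,2 .
\]
The right-hand side of \eqref{est} is a location and scale equivariant function of $(q_0,q_1,q_2)$. It is smooth near $(-1,-2^g,-4^g)$ and vanishes at that point. Thus $|\widehat x-x^*|\le C\xi\sigma t^ge\le CB\xi r$.
\end{proof}

\subsection{The Explicit Rates and the Example}

\begin{proof}[Proof of Corollary \ref{cap}]
The increasing function $t^{g+\rho}$ and the decreasing function $t^g(Mpt)^{-1/2}$ cross at $t_M=(Mp)^{-1/(1+2\rho)}$. So $r\ge(Mp)^{-\kappa}$. In the same way, $r\ge p^{-\kappa}$ if $\eta=1/2$. Together with \eqref{crude}, this gives (i).

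For (ii), the remaining two entries of $e(t_M)$ are at most $(Mpt_M)^{-1/2}$ as soon as
\[
M\le(pt_M)^{2\eta-1}\qquad\text{and}\qquad M\le1/\{t_MI(t_M)^2\}.
\]
For $M\le p^\rho$, both right-hand sides exceed a fixed positive power of $p$. Hence $r=(Mp)^{-\kappa}$ for $M\le p^\mu$ and $\mu$ small. The last claim in (ii) follows because $r$ is nonincreasing in $M$.

For (iii), take the populations of Theorem \ref{lower} for $M=h+1$. Their records differ by order $cp^{-\kappa}$, and \eqref{KL} gives $\sum_\ell\KL_\ell\le Cc^2$. Let $\nu_1,\dots,\nu_p$ be the fixed numbers of runs. Averaging over permutations shows that some permutation $\pi$ satisfies $\sum_\ell\nu_\ell\KL_{\pi(\ell)}\le(n/p)Cc^2$. Relabel both populations by $\pi$. They remain in $\mathcal P$, and the proof of Theorem \ref{lower}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nocap}]
Every $t$ with $t^g\max\{t^\rho,(pt)^{-\eta}\}\le3p^{-\kappa}$ lies in $[1/p,Cp^{-1/(1+2\rho)}]$. On this interval the third entry of $e(t)$ is at most the second, because $M\ge p$. Moreover, $I(t)\asymp t^{-(1-b)/2}\ell_p$ there, where $\ell_p=\log p$ if $\beta=1$ and $\ell_p=1$ otherwise. Therefore
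\[
r\asymp\min_{t>0}\max\left\{t^{g+\rho},\ p^{-\eta}t^{g-\eta},\ p^{-1/2}\ell_p\,t^{g-(1-b)/2}\right\}.
\]
Indeed, the minimum on the right is also at most $3p^{-\kappa}$, so it is attained in the same interval.

This minimum is the largest value at which one of the increasing functions crosses one of the decreasing functions. The first two cross at the value $p^{-\eta(g+\rho)/(\eta+\rho)}$. If $\beta<1-2g$, the third decreases and crosses the first. If $\beta>1-2g$, it increases and crosses the second. In each case the value at the crossing is of order $r_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{off}]
Put $\eps'=\eps(1+\beta)/(\beta+\eps)<1$. For each run of athlete $\ell$ let $Y=vZ$, where $v$ is uniform on $V_\ell$ and $Z\ge1$ is independent of $v$, with $P(Z>z)=\eps'z^{-\beta}$ for $z\ge1$. The average distribution function $\widetilde H(y)=E\min(y/Z,1)$ is concave and strictly increasing. On $[0,1]$ it equals $\beta y/(\beta+\eps)\ge y/2$. With speeds $1-\widetilde H(Y)^g$, the function $T$ is that of $P_0$.

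Let $s=\widetilde H(y)\le s'=\widetilde H(y')$. Then $y\wedge1\le2s$, and $y/y'\le s/s'$ by concavity. In the sum in (H), cells to the right of $y$ contribute zero, and a cell with $y$ in its interior contributes at most $1/4$. There are at most $2ps$ other cells, each contributing at most $(y/y')^{h\beta}$. The sum is therefore at most $2ps(s/s')^{h\beta}+1/4$.

Finally, replacing the sum for $h=1$ by an integral, as in the proof of Theorem \ref{lower}(iii), gives
\[
1-\lambda(u)=\frac{\beta+\eps}\beta\int_0^1(1-\eps'w^\beta)\,\eps'(uw)^\beta\,dw=L_0u^\beta,
\]
with $L_0$ as in \eqref{L0}.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Broadie, M., Du, Y., and Moallemi, C. C. (2011), ``Efficient Risk Estimation via Nested Sequential Simulation,'' \emph{Management Science}, 57, 1172--1194.

Carpentier, A., and Valko, M. (2014), ``Extreme Bandits,'' \emph{Advances in Neural Information Processing Systems}, 27.

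Daouia, A., Hachem, J., and Stupfler, G. (2026), ``Extreme Value Inference for Heterogeneous Heavy-Tailed Data: A Derandomization Theory,'' Toulouse School of Economics Working Paper 1727.

David, Y., and Shimkin, N. (2015), ``The Max $K$-Armed Bandit: PAC Lower Bounds and Efficient Algorithms,'' arXiv:1512.07650.

Dekkers, A. L. M., and de Haan, L. (1989), ``On the Estimation of the Extreme-Value Index and Large Quantile Estimation,'' \emph{The Annals of Statistics}, 17, 1795--1832.

Einmahl, J. H. J., and He, Y. (2023), ``Extreme Value Inference for Heterogeneous Power Law Data,'' \emph{The Annals of Statistics}, 51, 1331--1356.

Einmahl, J. H. J., and He, Y. (2025), ``Accurate Estimates of Ultimate 100-Meter Records,'' arXiv:2502.04085.

Einmahl, J. H. J., and He, Y. (2026), ``Tighter Confidence Intervals for Quantiles of Heterogeneous Data,'' arXiv:2601.17302.

Einmahl, J. H. J., and Magnus, J. R. (2008), ``Records in Athletics Through Extreme-Value Theory,'' \emph{Journal of the American Statistical Association}, 103, 1382--1391.

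Hall, P. (1982), ``On Estimating the Endpoint of a Distribution,'' \emph{The Annals of Statistics}, 10, 556--568.

Hall, P., and Welsh, A. H. (1984), ``Best Attainable Rates of Convergence for Estimates of Parameters of Regular Variation,'' \emph{The Annals of Statistics}, 12, 1079--1084.

He, Y., and Einmahl, J. H. J. (2024), ``Extreme Value Inference for General Heterogeneous Data,'' SSRN preprint 4816397.

Lattimore, T., and Szepesv\'ari, C. (2020), \emph{Bandit Algorithms}, Cambridge: Cambridge University Press.

Neyman, J. (1934), ``On the Two Different Aspects of the Representative Method,'' \emph{Journal of the Royal Statistical Society}, 97, 558--625.

Neyman, J. (1938), ``Contribution to the Theory of Sampling Human Populations,'' \emph{Journal of the American Statistical Association}, 33, 101--116.

\endgroup
\end{document}
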